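\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\leak}{leak}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\appendixsection}[1]{%
  \refstepcounter{section}\section*{Appendix~\Alph{section}: #1}}

\title{Matrix Product State Learning in Logarithmic Depth\\ by a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Chia and Hung showed that an $n$-site matrix product state (MPS) of bond
dimension $D$ can be learned to infidelity $\epsilon$ in polynomial time and
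circuit depth $O(\log n)$, from $\widetilde O(n^3D^6/\epsilon^4)$ copies.
We give a short proof of their theorem.

The infidelity of the hypothesis is the probability that the learned
disentangling circuit, followed by a measurement, returns a nonzero string.
We bound this probability by a union bound over the first gate to emit a nonzero
symbol. Each term depends only on the reduced state of one interval and is
controlled by one call to ordinary low-rank tomography. No error has to be
propagated between layers. The same argument lowers the number of copies to
$\widetilde O(nD^6/\epsilon)$.
\end{abstract}

\section{Introduction}

This paper concerns the following family of states.

\begin{definition}[Matrix product state]\label{def:mps}
A unit vector $\ket\psi\in(\mathbb C^d)^{\otimes n}$ belongs to
$\mathrm{MPS}(D)$ if there are $D\times D$ complex matrices $A^{[k]}_a$ such that
\[
\braket{x|\psi}=\Tr\bigl[A^{[1]}_{x_1}\cdots A^{[n]}_{x_n}\bigr]
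\qquad\text{for all }x\in\{0,\dots,d-1\}^n .
\]
\end{definition}

The definition covers both periodic and open boundary conditions. Such a state is
specified by $ndD^2$ numbers, and the reduced state of every interval has rank at
most $D^2$. These properties make MPS the standard model for weakly entangled
one-dimensional systems. \emph{MPS learning} asks for a classical description of
such a state, given copies of it.

The learners of \cite{LLP10,CPF10} move along the chain. They repeatedly perform
tomography on a few sites and rotate one of them to $\ket0$, which gives a circuit
of linear depth. Bakshi et al.\ \cite{BBK25} analysed this method with
subnormalised tomography and extended it to arbitrary inputs. Landon-Cardinal and
Poulin \cite{LP12} gave a layered version for multi-scale entangled states.
Lin, Chia and Hung \cite{LCH25} used the rank bound for intervals to place the
rotations on a binary tree, and so reached depth $O(\log n)$ for every MPS.
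Their proof defines a reconstructed global state after each layer and compares
consecutive ones. It uses the Eckart--Young--Mirsky theorem, a decomposition of the
complement of a product projector, and Cauchy--Schwarz bounds on cross terms.

The closest later work is by Caro, McHugh and Strelchuk \cite{CMS26}. They treat
tensor networks on general graphs with general merging schedules, including a ring
merged along a balanced tree. Their learners also estimate subnormalised block
states. For the chain, they show that the probability of passing all postselections
decreases additively and stays above $1/2$, and they identify it with the fidelity
of an ideal reconstruction \cite[Section~4.2]{CMS26}. Additive accounting of this
kind has a classical precedent in the hierarchical singular value decomposition,
where squared truncation errors add over a tree \cite{Gra10}.

Both \cite{LCH25} and \cite{CMS26} follow a postselected state of the whole system
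from step to step. This suggests a question:
\begin{center}
\emph{Can each gate be analysed alone, with no assumption on the quality of the others?}
\end{center}

\paragraph{Our results.}
It can, and this gives a short proof of the main theorem of \cite{LCH25}
(Theorem~1 there), with fewer copies; see Table~\ref{tab}. The tree and the rank
bound are taken from \cite{LCH25}, and additive losses appear in the works above.
The simplification comes from three points.
\begin{enumerate}
\item We charge a nonzero measurement outcome to the first gate that produces one.
The global analysis is then a union bound over classical events.
\item A gate postselects only inside its own interval. Its input has the form
$W\rho_IW^\dagger$, where $\rho_I$ is a marginal of the original state, so the rank
bound is immediate.
\item A gate needs only the support of its input. In this task the postselection
probability cancels, so we neither estimate it nor bound it from below.
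No spectral truncation is needed, and the root is treated like every other gate.
\end{enumerate}
Like the earlier proofs, ours uses tomography of an unstructured low-rank state as
a subroutine (Fact~\ref{fact:tomo}). We quote the gate-efficient version of
\cite{PSTW25}. The brevity does not depend on that choice:
Remark~\ref{rem:trace} recovers the copy bound of \cite{LCH25} from the weaker
trace-norm guarantee used there.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|}
\hline
\textbf{Analysis} & \textbf{Copies}\\ \hline
\cite[Theorem~1]{LCH25} & $\widetilde O(n^3D^6/\epsilon^4)$\\ \hline
\cite[Theorem~1.6]{CMS26}, applied to a ring & $\widetilde O(n^3D^6/\epsilon^2)$\\ \hline
This work, with trace-norm tomography (Remark~\ref{rem:trace})
  & $\widetilde O(n^2D^6/\epsilon^2)$\\ \hline
This work (Theorem~\ref{thm:main}) & $\widetilde O(nD^6/\epsilon)$\\ \hline
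\end{tabular}
\caption{Copies sufficient to learn $\mathrm{MPS}(D)$ to infidelity $\epsilon$, for
fixed $d$. The second row is converted from trace distance.}
\label{tab}
\end{table}

\section{A logarithmic-depth algorithm for MPS learning}

Let $n,d\ge2$, and let $p$ be the least positive integer with $d^p\ge D^2$.
Then $d^p\le dD^2$. We count depth as in \cite{LCH25}: a layer consists of gates on
disjoint blocks of at most $2p$ qudits, and the tomography subroutine is charged to
the running time. Our blocks are no larger than the ones used there.

\begin{theorem}\label{thm:main}
Let $\rho=\ket\psi\!\bra\psi$ with $\ket\psi\in\mathrm{MPS}(D)$, and let
$\epsilon,\delta\in(0,1)$. Algorithm~\ref{alg:tree} outputs a circuit of depth
$O(\log n)$ preparing a state $\ket{\hat\phi}$ such that
$\bra{\hat\phi}\rho\ket{\hat\phi}\ge1-\epsilon$ with probability at least
$1-\delta$. It takes time $\mathrm{poly}(n,d,D,1/\epsilon,\log(1/\delta))$ and uses
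\begin{equation}\label{eq:new}
N=O\!\left(\Bigl\lceil\frac np\Bigr\rceil\,
\frac{d^2D^6+\log(n/\delta)}{\epsilon}\right)
\end{equation}
copies of $\rho$. For $D\ge2$ it also meets the bound of \cite[Theorem~1]{LCH25},
\begin{equation}\label{eq:old}
N=O\!\left(\frac{D^6d^4n^3\log(n/\delta)}{(\log_dD)^3\,\epsilon^4}\right).
\end{equation}
\end{theorem}

We describe the algorithm and the idea here. The complete proof is in
Appendix~\ref{app:proof}.

\paragraph{The tree.}
Let $M$ be the least positive integer with $2^Mp\ge n$, so that
$2^M\le2\lceil n/p\rceil$. Cut the chain into $2^{M-1}$ intervals whose lengths
differ by at most one. Each has at most $2p$ sites, and at least $p$ if $M\ge2$.
These intervals are layer $1$ of a complete binary tree. Merging neighbours in pairs
gives layers $2,\dots,M$, and layer $j$ has $2^{M-j}$ nodes. Write $I_v$ for the
interval of node $v$.

Node $v$ carries a gate $U_v$ on a block $B_v\subseteq I_v$. In layer $1$ we set
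$B_v=I_v$. Every node except the root \emph{keeps} the last $p$ qudits of its block
and \emph{releases} the others. The block of a parent consists of the $2p$ qudits
kept by its children. The root releases its whole block. Write $R_v$ for the set
released by $v$. By construction:
\begin{itemize}
\item every qudit is released exactly once, and no later gate acts on it;
\item $I_v\setminus B_v$ is the set of qudits released strictly below $v$.
\end{itemize}
For example, if $n=8$ and $p=1$, the blocks are $\{1,2\},\{3,4\},\{5,6\},\{7,8\}$,
then $\{2,4\},\{6,8\}$, then $\{4,8\}$. Finally, set $r_v=1$ at the root and
$r_v=D^2$ elsewhere. In both cases $r_v\le d^{|B_v\setminus R_v|}$.

\paragraph{The idea.}
We want every released qudit to read $0$. If one does not, then some gate releases a
nonzero symbol although all gates below it released zeros. So we train $U_v$ on
exactly those copies in which the gates below $v$ released zeros. On these copies
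$B_v$ is in a state of rank at most $r_v$, whose support fits into the kept qudits.
Suppose they form a fraction $\mu$ of a batch of $t$ copies. Tomography makes the
conditional error of $U_v$ proportional to $1/(\mu t)$. The gate is charged for this
error only with probability $\mu$, so its contribution is proportional to $1/t$,
whatever $\mu$ is.

In the algorithms, $c$ is the constant of Fact~\ref{fact:tomo}, and $\ket0_R$ is the
all-zero state of $R$.

\begin{algorithm}[H]
\caption{Learning one disentangling gate}\label{alg:gate}
\textbf{Input:} $K$ copies of a state $\tau$ on a block $B$; a set $R\subseteq B$;
an integer $r$ with $\rank\tau\le r\le d^{|B\setminus R|}$; parameters
$\beta\in(0,1)$ and $g\ge c\,(d^{|B|}r+\ln(2/\beta))$.\\
\textbf{Output:} A unitary $V$ on $B$.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State If $K\le g$, return the identity.
\State Run the tomography of Fact~\ref{fact:tomo} with infidelity $g/K$ and failure
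probability $\beta/2$. Call the estimate $\hat\tau$; it has rank at most $r$.
\State \Return a unitary $V$ that maps the support of $\hat\tau$ into
$\ket0_R\otimes(\mathbb C^d)^{\otimes|B\setminus R|}$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Learning the tree of gates}\label{alg:tree}
\textbf{Input:} Copies of $\rho$, and the parameters $D,\epsilon,\delta$.\\
\textbf{Output:} A circuit preparing $\ket{\hat\phi}$.\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State Set $\beta=\delta/2^M$ and $g=c\,(\max_v d^{|B_v|}r_v+\ln(2/\beta))$.
\For{$j=1,\dots,M$}
\State Set $\eta_j=\frac{\epsilon}{3\cdot2^M}(3/2)^j$ and take
$t_j=\lceil2g/\eta_j\rceil$ fresh copies of $\rho$.
\State On each copy, apply layers $1,\dots,j-1$ and measure the qudits they release
in the computational basis.
\For{each node $v$ of layer $j$}
\State Collect the block $B_v$ from every copy in which $I_v\setminus B_v$ read all
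zeros.
\State Obtain $U_v$ by running Algorithm~\ref{alg:gate} on these blocks with
$R_v,r_v,\beta,g$.
\EndFor
\EndFor
\State \Return $\ket{\hat\phi}=U^\dagger\ket{0^n}$, where $U$ applies layers
$1,\dots,M$ in order.
\end{algorithmic}
\end{algorithm}

The circuits applied to the copies in line 4 are initial segments of $U$, so they
also have logarithmic depth. As in \cite{LCH25}, the learner is improper: its output
has a short description but need not lie in $\mathrm{MPS}(D)$.

\section{Discussion and open questions}

The proof uses only that $\rho$ is pure and that its marginals on the sets $I_v$
have low rank. It covers exact MPS learning; we do not revisit the closest-MPS or
hardness results of \cite{LCH25}. Proper learning has since been addressed in
\cite{CC26}. Our bound leaves two questions.

\begin{itemize}
\item \textbf{The remaining logarithm.} Lin, Chia and Hung ask whether $O(n)$ copies
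suffice for an efficient learner, or whether $\Omega(n^3)$ are needed. With the other
parameters fixed, Theorem~\ref{thm:main} gives $O(n\log n)$ and excludes the second
alternative. The logarithm comes from requiring every tomography call to succeed.
Can it be removed by an equally short argument?
\item \textbf{The dependence on $D$.} The factor $D^6$ is the size of one tensor of
the tree, while a tensor of the MPS has only $dD^2$ entries. What is the best
exponent for an efficient learner of logarithmic depth?
\end{itemize}

\appendix

\appendixsection{Background}

\subsection{Matrix product states}

Write $\rho_I$ for the reduced state of $\rho$ on $I$. The following bound is
standard and is also the starting point of \cite{LCH25}.

\begin{lemma}\label{lem:rank}
If $\rho=\ket\psi\!\bra\psi$ with $\ket\psi\in\mathrm{MPS}(D)$, then
$\rank\rho_I\le D^2$ for every interval $I$.
\end{lemma}

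\begin{proof}
Let $X,Y,Z$ be the products of the matrices $A^{[k]}_{x_k}$ before, inside and after
$I$. Then $\braket{x|\psi}=\Tr[XYZ]=\sum_{a,b=1}^DY_{ab}(ZX)_{ba}$. Here $Y$ depends
only on the symbols in $I$, and $ZX$ only on the others. So $\ket\psi$ is a sum of
$D^2$ product vectors across this cut.
\end{proof}

\subsection{State tomography}

The fidelity is $F(\tau,\hat\tau)=\|\sqrt\tau\sqrt{\hat\tau}\|_1^2$. It does not
decrease when both states are measured. Applying this to a projective measurement
$\{P,\Id-P\}$ gives
\begin{equation}\label{eq:mono}
\Tr[P\hat\tau]=1\quad\Longrightarrow\quad\Tr[P\tau]\ge F(\tau,\hat\tau).
\end{equation}

\begin{fact}[{\cite[Theorem~1.3]{PSTW25}}]\label{fact:tomo}
There are a constant $c\ge4$ and an algorithm with the following property. Let
$1\le r\le m$ and $\gamma,\beta\in(0,1)$. Given
$K\ge c\,(mr+\ln(1/\beta))/\gamma$ copies of a state $\tau$ on $\mathbb C^m$ of rank
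at most $r$, the algorithm runs in time $\mathrm{poly}(K)$ and outputs a density
matrix $\hat\tau$ of rank at most $r$. With probability at least $1-\beta$, we have
$F(\tau,\hat\tau)\ge1-\gamma$.
\end{fact}

The estimate has rank at most $r$ because that algorithm returns the partial trace
of a pure state on $\mathbb C^m\otimes\mathbb C^r$. We apply it only to single
blocks, so $m\le d^{2p}$.

\appendixsection{Correctness of Algorithm~\ref{alg:tree}}\label{app:proof}

\begin{definition}[Trials and leakage]
Let $\sigma\succeq0$ be an operator on a block $B$ with $\mu=\Tr\sigma\le1$.
A \emph{trial} for $\sigma$ yields a copy of $\sigma/\mu$ with probability $\mu$ and
reports failure otherwise. For $R\subseteq B$ and a unitary $V$ on $B$, let
\[
\leak_R(V,\sigma)=\Tr\bigl[(\Id-\ket0\!\bra0_R)\,V\sigma V^\dagger\bigr].
\]
This is the probability that a trial succeeds and that, after $V$ is applied,
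measuring $R$ gives a nonzero string.
\end{definition}

\begin{definition}[Input of a node]
Let $E_v$ be the circuit on $I_v$ formed by the gates strictly below $v$. Define an
operator on $B_v$ by
\begin{equation}\label{eq:sigma}
\sigma_v=W_v\,\rho_{I_v}W_v^\dagger,
\qquad W_v=\bigl(\bra0_{I_v\setminus B_v}\otimes\Id_{B_v}\bigr)E_v .
\end{equation}
A trial for $\sigma_v$ is performed by applying $E_v$ to a copy of $\rho_{I_v}$,
measuring $I_v\setminus B_v$, and accepting the all-zero outcome. In layer $1$,
$\sigma_v=\rho_{I_v}$.
\end{definition}

\begin{lemma}[Union bound]\label{lem:union}
For any choice of the gates $U_v$, the state $\ket{\hat\phi}=U^\dagger\ket{0^n}$
satisfies
\[
1-\bra{\hat\phi}\rho\ket{\hat\phi}\le\sum_v\leak_{R_v}(U_v,\sigma_v).
\]
\end{lemma}

\begin{proof}
Measure $U\rho U^\dagger$ in the computational basis and call the outcome $x$. The
left side equals $\Pr[x\ne0^n]$. If $x\ne0^n$, choose a node $v$ in the lowest
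possible layer with $x_{R_v}\ne0$. The qudits of $I_v\setminus B_v$ were released in
lower layers, so the event
\[
\mathcal F_v=\{\,x_{I_v\setminus B_v}=0\ \text{ and }\ x_{R_v}\ne0\,\}
\]
occurs. Hence $\Pr[x\ne0^n]\le\sum_v\Pr[\mathcal F_v]$.

The layers after that of $v$ do not act on the qudits named in $\mathcal F_v$, so we
may omit them when computing its probability. The remaining circuit is the tensor
product of $U_vE_v$ on $I_v$ with a unitary outside $I_v$. Therefore
$\Pr[\mathcal F_v]=\leak_{R_v}(U_v,\sigma_v)$.
\end{proof}

\begin{lemma}[One gate]\label{lem:gate}
Let $B,R,r,\beta,g$ be as in Algorithm~\ref{alg:gate}, let $\rank\sigma\le r$, and
let $\eta>0$. Perform $t\ge2g/\eta$ independent trials for $\sigma$ and run
Algorithm~\ref{alg:gate} on the copies obtained. With probability at least
$1-\beta$, its output satisfies $\leak_R(V,\sigma)\le\eta$.
\end{lemma}

\begin{proof}
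The leakage is at most $\mu=\Tr\sigma$, so we may assume $\mu>\eta$. The number $K$
of successful trials is binomial with mean $\mu t>2g$. By the Chernoff bound, except
with probability $e^{-\mu t/8}\le e^{-g/4}\le\beta/2$,
\[
K\ge\mu t/2\ge\mu g/\eta>g .
\]
Condition on a set of successful trials of such a size. The algorithm then holds $K$
copies of $\tau=\sigma/\mu$. By Fact~\ref{fact:tomo}, except with probability
$\beta/2$,
\[
F(\tau,\hat\tau)\ge1-g/K\ge1-\eta/\mu .
\]
By the choice of $V$, the projector $P=V^\dagger(\ket0\!\bra0_R\otimes\Id)V$ has
$\Tr[P\hat\tau]=1$. So \eqref{eq:mono} gives
$\leak_R(V,\sigma)=\mu\,(1-\Tr[P\tau])\le\eta$.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
On a state in $\mathrm{MPS}(D)$, Algorithm~\ref{alg:tree} achieves
$\bra{\hat\phi}\rho\ket{\hat\phi}\ge1-\epsilon$ with probability at least
$1-\delta$, in polynomial time and depth $O(\log n)$. Its number of copies satisfies
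\eqref{eq:new}, and also \eqref{eq:old} when $D\ge2$.
\end{theorem*}

\begin{proof}
\emph{Fidelity.}
Fix a node $v$ of layer $j$, and condition on any values of the gates in earlier
layers. By \eqref{eq:sigma}, $\rank\sigma_v\le\rank\rho_{I_v}\le r_v$. The last
inequality is purity of $\rho$ at the root and Lemma~\ref{lem:rank} elsewhere.

In round $j$, the algorithm performs $t_j$ independent trials for $\sigma_v$ on the
registers $I_v$ of the fresh copies. The work for the other nodes of the layer acts
on other registers, so it does not change the marginal distribution of $U_v$. By
Lemma~\ref{lem:gate}, $\leak_{R_v}(U_v,\sigma_v)\le\eta_j$ except with probability
$\beta$. There are fewer than $2^M$ nodes, so these bounds all hold with probability
at least $1-\delta$. In that case Lemma~\ref{lem:union} gives
\[
1-\bra{\hat\phi}\rho\ket{\hat\phi}\le\sum_{j=1}^M2^{M-j}\eta_j
=\frac\epsilon3\sum_{j=1}^M(3/4)^j\le\epsilon .
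\]

\emph{Copies.}
Since $g/\eta_j\ge1$,
\[
N=\sum_{j=1}^Mt_j\le\sum_{j=1}^M\frac{3g}{\eta_j}
=\frac{9\cdot2^Mg}{\epsilon}\sum_{j=1}^M(2/3)^j\le\frac{18\cdot2^Mg}{\epsilon}.
\]
Now $2^M\le2\lceil n/p\rceil$ and $d^{|B_v|}r_v\le d^{2p}D^2\le d^2D^6$ give
\eqref{eq:new}. For \eqref{eq:old}, let $D\ge2$. If $n\ge p$, it follows from
\eqref{eq:new} because $\lceil n/p\rceil\le2(n/p)^3\le2(n/\log_dD)^3$. If $n<p$, the
root is the only node and $d^n<D^2$. Then $N=O((D^2+\log(n/\delta))/\epsilon)$,
which is within \eqref{eq:old} because $\log_dD\le D$.

\emph{Depth and time.}
The circuit $U^\dagger$ has $M=O(\log n)$ layers and fewer than $2n$ gates, each of
dimension at most $d^2D^4$. Each gate is found by one tomography call and one
completion of an orthonormal basis. It decomposes into $\mathrm{poly}(d,D)$
elementary gates and is applied to at most $N$ copies. The total time is therefore
$\mathrm{poly}(n,d,D,1/\epsilon,\log(1/\delta))$.
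\end{proof}

This completes the proof. The next two remarks only relate it to \cite{LCH25}.

\begin{remark}[Trace-norm tomography suffices]\label{rem:trace}
Let $\tau\succeq0$ have rank at most $r$, and let $Q$ be a rank-$r$ projector with
$Q\tau=\tau$. Let $P$ project onto the top $r$ eigenvectors of a Hermitian estimate
$\hat\tau$. Since $\Tr[(Q-P)\hat\tau]\le0$ and $\|Q-P\|_\infty\le1$,
\begin{equation}\label{eq:trace}
\Tr[(\Id-P)\tau]=\Tr[(Q-P)\tau]\le\Tr[(Q-P)(\tau-\hat\tau)]\le\|\tau-\hat\tau\|_1 .
\end{equation}
The subroutine used in \cite{LCH25}, from \cite{OW16}, achieves
$\|\tau-\hat\tau\|_1\le\sqrt{g/K}$ with $g=O(mr\log(2/\beta))$. Use it in
Algorithm~\ref{alg:gate}, with the range of $P$ in place of the support of
$\hat\tau$. The leakage in Lemma~\ref{lem:gate} is then at most
$\mu\sqrt{g/K}\le\sqrt{2g/t}$, so $t_j=\lceil2g/\eta_j^2\rceil$ suffices. This gives
$N=O(4^Mg/\epsilon^2)$, which is within \eqref{eq:old} by the same two cases.
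\end{remark}

\begin{remark}[The original algorithm]
The argument also applies to Algorithm~2 of \cite{LCH25}, which postselects on all
qudits released in earlier layers. Strengthen $\mathcal F_v$ to require that all of
these read $0$. The events still cover $\{x\ne0^n\}$, and their probabilities are the
leakages for the block states of that algorithm. Those states have rank at most
$D^2$, since every earlier gate and projection acts on one side of the cut at $I_v$.
They are estimated to trace-norm error below $\epsilon^2/2^{M+5}$. The final
tomography, with error $\epsilon/4$, amounts to one more gate with $r=1$. By
\eqref{eq:trace}, the infidelity is at most $\epsilon^2/32+\epsilon/4<\epsilon$
whenever all the estimates are accurate.
\end{remark}

\end{document}
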